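\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\cell}{cell}
\DeclareMathOperator{\Inf}{Inf}

\title{The Optimal Stability Radius of Feature Attributions\\ under Mild Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feature attribution is hard stable if no small addition of features changes the prediction that it induces.
Random masking with keep probability $\lambda$ certifies this only up to radius $1/(2\lambda)$, which is vacuous for the mild smoothing that preserves accuracy.
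We determine the radius that masking guarantees when an explanation may be enlarged by a small constant fraction of the $n$ features.
For every classifier and every $\lambda$ bounded away from $1$, each explanation has such a completion whose class scores are hard stable at radius $\Omega(\log(\lambda n)/\lambda)$.
This is optimal: we construct a classifier for which every explanation with at most $n/3$ features can be driven to either class, even after smoothing, by adding $O(\log(\lambda n)/\lambda)$ features.
The corresponding radius for soft stability is $\Theta(\sqrt{n/\lambda})$.
We also show that hard stability at logarithmic radius can be certified with polynomially many model queries after random padding, whereas superpolynomially many are needed without it.
\end{abstract}

\section{Introduction}

Feature attributions such as LIME~\cite{lime} and SHAP~\cite{shap} explain the decision of an opaque model by selecting part of its input.
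A selection is hard to trust if revealing a few more features overturns the decision.
Xue, Alur, and Wong~\cite{mus} formalized this concern through what is now called \emph{hard stability}: the prediction must survive every addition of up to $r$ features.
Their method, MuS, averages the model over random masks that keep each feature with probability $\lambda$.
The radius that it certifies is at most $1/(2\lambda)$, so half of the input must be discarded to certify a single feature.

Jin, Xue, You, Goel, and Wong~\cite{source} responded by introducing \emph{soft stability}, which concerns most additions instead of all of them.
They observed that \emph{mild} smoothing, with $\lambda\ge 1/2$, improves soft stability at little cost in accuracy, although it is out of reach of the hard certificates.
Their analysis of this effect depends on the coefficients of the model in the monotone basis.
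It leaves open how much stability mild smoothing guarantees for an arbitrary model, and whether hard stability had to be given up at all.

For a fixed explanation, the order $1/\lambda$ cannot be improved, since the model may react to any feature outside the explanation.
However, the explanation is ours to choose.
In this work, we allow it to be \emph{completed} by a small fraction of the features, and we determine the resulting hard and soft radii up to constant factors.
Our contributions are as follows.

\paragraph{Mild smoothing yields hard stability at logarithmic radius}
For every classifier, every explanation has a completion that is hard stable at radius $\Omega(\log(\lambda n)/\lambda)$ (Theorem~\ref{thm:complete}).
The radius grows with $n$ even if the smoothing drops only one percent of the features and the completion adds only one percent.
To our knowledge, this is the first model-free hard stability guarantee for MuS with $\lambda>1/2$.

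\paragraph{No explanation method can do better}
We construct one classifier on which all explanations with at most $n/3$ features fail at radius $O(\log(\lambda n)/\lambda)$ (Theorem~\ref{thm:counter}).
In contrast, the optimal soft radius is $\Theta(\sqrt{n/\lambda})$ (Proposition~\ref{prop:soft}).
For fixed $\lambda$, the relaxation of Jin et al.\ therefore gains an exponential increase in radius.

\paragraph{Random padding makes hard stability certifiable}
After a few random features are added to an explanation, polynomially many queries determine the smoothed scores at all $n^{\Theta(\log n)}$ perturbations of logarithmic size (Theorem~\ref{thm:certify}).
Without padding, $n^{\Omega(\log n)}$ queries are necessary.

\section{Background and Overview}

We first recall masking and smoothing.
We then define completions and the two radii that we study.

\subsection{Masked Classifiers and Smoothing}

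Fix a classifier $f$ that outputs a probability vector over $m$ classes, and fix an input $x\in\R^n$.
We identify a binary attribution with a set $\alpha\subseteq[n]$ and write $h(\alpha)=f(x\odot\alpha)$.
Every map from subsets of $[n]$ to probability vectors arises in this way, so we call $h$ the classifier.
Throughout, $\norm{\cdot}$ is the Euclidean norm, so that $\norm{h(\alpha)}\le1$, and $\log$ is the natural logarithm.
None of our bounds depends on $m$.

\begin{definition}[Random Masking~\cite{mus,source}]
For a function $F$ on subsets of $[n]$, let $M_\lambda F(\beta)=\E F(z)$, where $z\subseteq\beta$ keeps each element of $\beta$ independently with probability $\lambda$.
The smoothed classifier is $g=M_\lambda h$.
\end{definition}

\subsection{Stability and Completions}

Let $\Delta_r(\beta)=\{\beta'\supseteq\beta:|\beta'\setminus\beta|\le r\}$ be the set of additive perturbations of $\beta$.
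As in the theoretical part of~\cite{source}, we compare predictions through a tolerance $\gamma$ on the scores.

\begin{definition}[Hard and Soft Stability]
The \emph{stability rate} $\tau_{r,\gamma}(\beta)$ is the fraction of $\beta'\in\Delta_r(\beta)$ with $\norm{g(\beta')-g(\beta)}\le\gamma$.
The explanation $\beta$ is \emph{$(r,\gamma)$-hard stable} if $\tau_{r,\gamma}(\beta)=1$, and \emph{$(r,\gamma)$-soft stable} if $\tau_{r,\gamma}(\beta)\ge0.9$.
\end{definition}

If the top two scores at $\beta$ differ by more than $2\gamma$, then a change of at most $\gamma$ preserves the predicted class.
Some margin is unavoidable: $M_\lambda$ is invertible, so even parity is the predicted class of some smoothed classifier with nearly tied scores.

Suppose that $h$ switches class whenever it sees a feature outside $\alpha$.
Then any $r$ additions move a score by $1-(1-\lambda)^r$, and $\alpha$ is neither hard nor soft stable beyond radius $O(1/\lambda)$.
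A stronger model-free guarantee must therefore allow the explanation to change.

\begin{definition}[Completions and Universal Radii]
A \emph{$k$-completion} of $\alpha$ is a member of $\Delta_k(\alpha)$.
Given $n,k,\lambda,\gamma$, let $R_{\rm hard}$ be the largest $R\le n$ such that, for all $r\le R$, all classifiers $h$, and all $\alpha$, some $k$-completion of $\alpha$ is $(r,\gamma)$-hard stable.
Define $R_{\rm soft}$ in the same way using soft stability.
\end{definition}

Completions do not help without smoothing.
When $\lambda=1$, the parity classifier is unstable at radius one around every proper subset of $[n]$.

\section{How Much Stability Does Smoothing Provide?}

We state the results in Section~\ref{sec:summary} and describe the ideas behind them in Section~\ref{sec:ideas}.
Complete proofs are in Appendices~\ref{app:local}--\ref{app:soft}.

\subsection{Summary of Results}
\label{sec:summary}

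\begin{theorem}[Optimal Stability Radii]
\label{thm:main}
Fix $\lambda_0<1$ and $\varepsilon,\gamma\in(0,1/3]$, and let $k=\lfloor\varepsilon n\rfloor$.
For all $\lambda\le\lambda_0$ with $\lambda n$ sufficiently large,
\[
R_{\rm hard}=\Theta\Big(\frac{\log(\lambda n)}{\lambda}\Big),
\qquad
R_{\rm soft}=\Theta\Big(\frac{\sqrt{\lambda n}}{\lambda}\Big),
\]
where all constants depend only on $\lambda_0$, $\varepsilon$, and $\gamma$.
\end{theorem}

Here $\lambda n$ is the expected number of features of the full input that survive masking.
The theorem follows from the next three results, taking $\alpha=\emptyset$ for the upper bounds.

\begin{theorem}[Hard Stable Completions]
\label{thm:complete}
There is an absolute constant $c_0>0$ with the following property.
Suppose that $\lambda\in(0,1)$, $\gamma\in(0,1]$, and the integers $r\ge1$ and $1\le k\le n$ satisfy
\begin{equation}
\label{eq:condition}
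\lambda r+\log\frac2\gamma\le c_0(1-\lambda)^2\,\frac{\log(\lambda k)}{\log(4n/k)}.
\end{equation}
Then, for every classifier, every explanation has an $(r,\gamma)$-hard stable $k$-completion.
\end{theorem}

For fixed $r,\gamma,\lambda$, a sublinear budget $k=n^{1-\Omega(1)}$ suffices.
For a linear budget, the radius tends to infinity even when $\lambda\to1$, provided that $1-\lambda\gg(\log n)^{-1/2}$.

\begin{theorem}[A Classifier With No Stable Explanation]
\label{thm:counter}
There is an absolute constant $C$ with the following property.
For all $\lambda\in(0,1]$ and $n\ge C/\lambda$, there is a two-class classifier $h$ such that, for every $\alpha$ with $|\alpha|\le n/3$ and each class $b$, some set $S$ of at most $C\log(\lambda n)/\lambda$ features satisfies
\[
M_\lambda h(\alpha\cup S)_b\ge1-\frac1{\lambda n}.
\]
\end{theorem}

\begin{proposition}[Soft Stable Completions]
\label{prop:soft}
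For $\lambda\in(0,1)$ and every classifier, every explanation has a $k$-completion $\beta$ with
\[
\tau_{r,\gamma}(\beta)\ge1-\frac{\lambda r^2}{(1-\lambda)k\gamma^2}.
\]
Conversely, if $\lambda n$ is sufficiently large, there are a three-class classifier and a radius $r=O(\sqrt{n/\lambda})$ such that $\tau_{r,1/3}(\beta)\le1/2$ whenever $|\beta|\le n/3$.
\end{proposition}

\paragraph{From scores to classes}
In the setting of Theorem~\ref{thm:main}, condition~\eqref{eq:condition} permits $\gamma=(\lambda n)^{-\Omega(1)}$ at the same order of radius.
A polynomially small margin is thus enough to preserve the predicted class.
Random tie-breaking supplies this margin.
Draw independent exponential offsets of mean $\sqrt\gamma$ once, and add them to the class scores.
By memorylessness, the winning class at the completion leads by more than $2\gamma$ with probability at least $1-2\sqrt\gamma$.
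In that case, no perturbation within the radius changes the winner.

\subsection{Obstacles and Proof Techniques}
\label{sec:ideas}

\paragraph{Controlling all perturbations at once}
We expand $g$ in the monotone basis centered at a randomly padded explanation.
Parseval's identity shows that few interactions are large on average.
This does not suffice, because the adversary sees the padding and can choose an interaction that happens to be large there.
We prove a hypercontractive inequality for masking which shows that such accidents are negligible in total.
Up to a small error, the scores on the whole perturbation set are then given by a sparse polynomial whose monomials do not depend on the padding.

\paragraph{Choosing the features to add}
It is tempting to add the features of these monomials to the explanation, so that the adversary can no longer use them.
However, doing so may make other features influential.
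We instead give each feature an inclusion probability that responds to its influence, and take a Brouwer fixed point.
At the fixed point, all influential features are included with certainty, and only a few features are included more often than the padding rate.

\paragraph{Defeating every explanation}
A trigger of logarithmic size survives masking, but a single trigger does not prove Theorem~\ref{thm:counter}, since the explanation can include it.
The classifier must recognize the \emph{latest} trigger among arbitrarily many earlier ones, some of which are only marginally visible.
We arrange triggers in a noise-tolerant counter.
A new trigger claims sixteen unclaimed trees of some height and becomes the root of a taller tree.
Exclusive ownership limits the height to $O(\log(\lambda n))$, and the new root can always be placed at a height with few rivals.
It then identifies itself by beating all rivals in a tournament.
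Validity is averaged over the children at each node, so that noise does not accumulate with depth.

\section{Certifying Hard Stability: A Barrier and an Algorithm}

The sampling algorithm SCA of~\cite{source} bounds the fraction of harmful perturbations.
We now consider the task of excluding all of them, given query access to $h$.

\subsection{Arbitrary Explanations Are Expensive to Certify}

\begin{proposition}
Consider the following two cases: $g$ is constantly class $0$; or $g(\emptyset)$ is class $0$ and some $S\in\Delta_r(\emptyset)$ has $g(S)_1\ge1-e^{-\lambda r/8}$.
Distinguishing them with probability $2/3$ requires at least $\frac13(n/r)^{\lambda r/2}$ queries.
\end{proposition}
\begin{proof}
Choose a uniformly random $r$-set $S$, and let $h(z)$ be class $1$ exactly when $z\subseteq S$ and $|z|\ge\lambda r/2$.
A Chernoff bound places $h$ in the second case.
Any fixed query returns class $1$ with probability at most $(r/n)^{\lambda r/2}$.
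Take a union bound over the queries made against the constant classifier.
\end{proof}

\subsection{Padded Explanations Need Few Queries}

\begin{theorem}[Certification After Padding]
\label{thm:certify}
Fix $\lambda\in(0,1)$, and let $p,\gamma,\delta\in(0,1/2]$, $r\ge1$, and $n\ge2$.
Form $\beta$ by adding each feature to $\alpha$ independently with probability $p$.
There is an algorithm that makes
\[
n\log n\cdot\big(p^{-r-\log(1/\gamma)}/\delta\big)^{O_\lambda(1)}
\]
queries to $h$ and outputs a polynomial $\hat g$ such that, with probability at least $1-3\delta$ over $\beta$ and the algorithm,
\[
\norm{\hat g(\beta')-g(\beta')}\le\gamma\qquad\text{for all }\beta'\in\Delta_r(\beta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:certify}.
The polynomial determines the worst-case change in the scores to within $2\gamma$, and identifies a nearly worst perturbation, with no further queries.
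For fixed $p$ and $\delta$, the query count is polynomial in $n$ when $r=O(\log n)$ and $\gamma=n^{-O(1)}$.
We do not claim that maximizing over $\hat g$ takes polynomial time at this radius.

\section{Related Work}

\paragraph{Certified Explanations}
The closest works are those of Xue et al.~\cite{mus} and Jin et al.~\cite{source}.
We take the use of the monotone basis for masking from the latter.
Randomized ablation gives related certificates for sparse attacks~\cite{ablation}, which are nearly tight given the scores at a prescribed input~\cite{jia}.
Our bounds concern the best input that a completion can reach.
Other work studies probabilistically sufficient explanations~\cite{blanc,waldchen} and the complexity of finding explanations that withstand further disclosure~\cite{li}.

\paragraph{Stability from Averaging}
Soloff, Barber, and Willett~\cite{bagging,resampling} proved that bagging makes any bounded function stable to deleting a random data point.
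Barber and Samworth~\cite{ensembling} extend this to general random perturbations.
The first half of Proposition~\ref{prop:soft} is a short consequence of the bagging inequality, which corresponds to the first-order terms of Lemma~\ref{lem:parseval}.
These are average-case guarantees, whereas Theorem~\ref{thm:complete} covers every perturbation.

\paragraph{Boolean Analysis}
Summing hypercontractive bounds over small influences is the method of Kahn, Kalai, and Linial~\cite{kkl} and Friedgut~\cite{friedgut}; see also~\cite{emr,odonnell}.
Influences of sets are central in~\cite{kllm}.
Hypercontractivity of Markov operators at large exponents goes back to Ahlswede and G\'acs~\cite{ag}, and Chang~\cite{chang} recently applied hypercontractivity of the masking operator in extremal set theory.
We prove the explicit form that we need.
The search in Theorem~\ref{thm:certify} follows the approach of~\cite{km,kst}.
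Unlike sparse M\"obius transforms~\cite{mobius}, it makes no sparsity assumption about the model.

\paragraph{Timestamps and Rewriting}
Theorem~\ref{thm:counter} can be read as a write-once memory~\cite{wom} that can be rewritten from an arbitrary sparse state and read through noise.
Its construction borrows tournaments from Erd\H{o}s~\cite{erdos}, their use for recognizing recent writes from bounded timestamps~\cite{timestamps}, and the merging of trees from binomial queues~\cite{vuillemin}.

\section{Discussion, Open Problems, and Conclusion}

\paragraph{Limitations}
Our results are asymptotic, and the constants are too large to give numerical certificates for a few hundred image patches.
They concern independent masks and do not cover the derandomized masks of~\cite{mus}.
A completion may also predict a different class from the original explanation.
This cannot be avoided in general: if one omitted feature decides the class, every hard stable completion must contain it.

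\paragraph{Open Problems}
The completion in Theorem~\ref{thm:complete} comes from a fixed point, and we do not know whether one can be found in polynomial time at logarithmic radius.
The optimal dependence on $k$ when $k=o(n)$, and on $1-\lambda$ when $\lambda\to1$, also remains open.

\paragraph{Conclusion}
Any fixed amount of random masking lets every explanation be completed to one that is hard stable at radius of order $\log n$, or soft stable at radius of order $\sqrt n$.
Neither order can be improved without assumptions on the model.

\appendix

\section{Analysis of Smoothing in the Local Monotone Basis}
\label{app:local}

This appendix proves Theorems~\ref{thm:complete} and~\ref{thm:certify}.
For $y\in[0,1]^n$, let $\mu_y$ be the law of a random set that contains each $i$ independently with probability $y_i$, and write $\E_y$ for expectation under $\mu_y$.
Note that $M_sM_{s'}=M_{ss'}$ and $\E_yM_sF=\E_{sy}F$.

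\subsection{Basic Identities}

Let $D_iF(\beta)=F(\beta\cup\{i\})-F(\beta\setminus\{i\})$ and $D_T=\prod_{i\in T}D_i$.
The function $D_TF$ does not depend on the features in $T$.
One checks coordinate by coordinate that
\begin{equation}
\label{eq:expand}
D_TM_sF=s^{|T|}M_sD_TF,
\qquad
F(\beta\cup S)=\sum_{T\subseteq S}D_TF(\beta)\quad\text{when }S\cap\beta=\emptyset.
\end{equation}
The second identity is the monotone expansion centered at $\beta$.\footnote{The centering matters. Appendix B of~\cite{source} expands this increment over $T\subseteq S$ using the coefficients at $\emptyset$, which omits interactions between $S$ and $\beta$. The AND of two features, one of which is already selected, shows the difference. We do not use that formula.}

\begin{lemma}[Parseval's Identity for Masking]
\label{lem:parseval}
For any $\R^m$-valued $F$, any $s\in(0,1)$, and any $\beta$,
\[
\sum_{T\subseteq\beta}\big(s(1-s)\big)^{|T|}\norm{M_sD_TF(\beta)}^2=M_s\norm{F}^2(\beta).
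\]
Consequently, if $y\in[p,1]^n$, then
\[
\sum_{T\subseteq[n]}\big(ps(1-s)\big)^{|T|}\,\E_y\norm{M_sD_TF}^2\le\E_{sy}\norm{F}^2.
\]
\end{lemma}
\begin{proof}
Let $z$ be the $s$-masking of $\beta$, with indicators $z_i$.
The functions $\prod_{i\in T}(z_i-s)/\sqrt{s(1-s)}$, for $T\subseteq\beta$, form an orthonormal basis.
The coefficient of $F$ at $T$ is $(s(1-s))^{|T|/2}M_sD_TF(\beta)$, which gives the identity.
Now average over $\beta\sim\mu_y$.
The event $T\subseteq\beta$ has probability at least $p^{|T|}$ and is independent of $M_sD_TF(\beta)$.
\end{proof}

\subsection{Hypercontractivity of Masking}

In the next inequality, the ratio $\theta$ of the two exponents does not deteriorate as the padding rate $p$ decreases.

\begin{lemma}
\label{lem:hyper}
Let $\rho,p\in(0,1/2]$, and put $\sigma=1-\rho$, $\theta=1-\rho/4$, and $q=8\rho^{-1}\log(1/p)$.
For every $y\in[p,1]^n$ and every nonnegative function $u$,
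\[
\big(\E_y(M_\sigma u)^q\big)^\theta\le\E_{\sigma y}u^{\theta q}.
\]
\end{lemma}
\begin{proof}
The claim is that $M_\sigma$ is a contraction from $L^{\theta q}(\mu_{\sigma y})$ to $L^q(\mu_y)$.
Since $2\le\theta q\le q$, this property passes to products by Minkowski's integral inequality.
It suffices to take $n=1$.
By homogeneity and continuity, assume that $u(\emptyset)=1$ and $u(\{1\})=t$.
With $\phi=1-\sigma+\sigma t$, we must show
\begin{equation}
\label{eq:twopoint}
\big(1+y(\phi^q-1)\big)^\theta\le1+\sigma y(t^{\theta q}-1).
\end{equation}
For $t\ge1$, we have $\phi=t\big(1-\rho(1-1/t)\big)\le te^{-\rho(1-1/t)}$.

First let $t\le2$, and put $s=(\theta q-1)/(q-1)\ge1-\rho/2$.
On $[0,1]$, the weighted AM--GM inequality gives $\phi\ge t^\sigma\ge t^s$.
On $[1,2]$, the bound $1-1/t\ge\frac12\log t$ gives $\phi\le t^{1-\rho/2}\le t^s$.
The function $\sigma(t^{\theta q}-1)-\theta(\phi^q-1)$ has derivative $\sigma\theta q\,(t^{s(q-1)}-\phi^{q-1})$.
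Its minimum on $[0,2]$ is therefore its value $0$ at $t=1$.
Together with $(1+a)^\theta\le1+\theta a$ for $a\ge-1$, this proves~\eqref{eq:twopoint}.

For $t\ge2$, the left side of~\eqref{eq:twopoint} is at most $1+\phi^{\theta q}$, and
\[
\phi^{\theta q}\le e^{-\rho\theta q/2}t^{\theta q}\le p^3t^{\theta q}\le\tfrac12\sigma y\,t^{\theta q}\le\sigma y(t^{\theta q}-1).\qedhere
\]
\end{proof}

\subsection{Only Heavy Interactions Matter}

Fix $\lambda\in(0,1)$, $p\in(0,1/2]$, $\gamma,\delta\in(0,1]$, and $r\ge1$.
Put $\rho=(1-\lambda)/3$ and take $\sigma,\theta,q$ from Lemma~\ref{lem:hyper}, so that $\lambda\le\sigma^3$.
Define
\[
c=p\sigma\rho,\qquad
d=\lceil6\lambda r+\log_2(4/\gamma)\rceil,\qquad
\omega=\big(\delta c^d4^{-d(q+1)}\big)^{4/\rho}.
\]
Then $2^{-d}e^{4\lambda r}\le\gamma/4$ and $\log(1/c)\le q$.
It follows that
\begin{equation}
\label{eq:size}
\log\frac{(4/c)^d}{\omega}=O\Big(\frac{d\log(1/p)+\log(1/\delta)}{(1-\lambda)^2}\Big),
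\end{equation}
with an absolute constant.
For $y\in[p,1]^n$, define the \emph{weight} of a set $T$ by
\[
W_T(y)=\E_{\sigma y}\norm{M_{\lambda/\sigma}D_Th}^2.
\]
Lemma~\ref{lem:parseval}, applied with $s=\lambda/\sigma\le\sigma$ and probabilities $\sigma y$, gives
\begin{equation}
\label{eq:budget}
\sum_T(\lambda c)^{|T|}W_T(y)\le1.
\end{equation}
Call $T$ \emph{heavy} if $|T|\le d$ and $W_T(y)>\omega$.

\begin{lemma}[Uniform Sparse Approximation]
\label{lem:sparse}
Let $y\in[p,1]^n$ and $\beta\sim\mu_y$.
With probability at least $1-\delta$, every set $S$ with $|S|\le r$ satisfies
\[
\sum_{T\subseteq S,\ T\text{ not heavy}}\norm{D_Tg(\beta)}\le\gamma/2.
\]
\end{lemma}
\begin{proof}
Write $\norm{D_Tg(\beta)}=\lambda^{|T|}a_T$, where $a_T=\norm{M_\lambda D_Th(\beta)}\le2^{|T|}$.
If $|T|>d$ or $a_T\le2^{-d}$, then $a_T\le2^{-d}4^{|T|}$.
Such terms contribute at most $2^{-d}(1+4\lambda)^r\le\gamma/4$.
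The remaining terms contribute at most
\[
Z=2^d\sum_{|T|\le d,\ W_T\le\omega}\lambda^{|T|}\,\mathbf 1[a_T>2^{-d}],
\]
which does not depend on $S$.

For a set $T$ in this sum, let $u=2^{-d}\norm{M_{\lambda/\sigma}D_Th}$.
Then $0\le u\le1$, so $\E_{\sigma y}u^{\theta q}\le\E_{\sigma y}u^2\le W_T$.
The triangle inequality gives $a_T\le2^dM_\sigma u(\beta)$.
By Markov's inequality, Lemma~\ref{lem:hyper}, and $1/\theta\ge1+\rho/4$,
\[
\Pr[a_T>2^{-d}]\le4^{dq}\,\E_y(M_\sigma u)^q\le4^{dq}W_T^{1/\theta}\le4^{dq}\omega^{\rho/4}W_T.
\]
Now~\eqref{eq:budget} yields $\E Z\le2^d4^{dq}\omega^{\rho/4}c^{-d}=\delta2^{-d}$.
Hence $Z\le2^{-d}\le\gamma/4$ with probability at least $1-\delta$.
\end{proof}

\subsection{Constructing the Completion}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Take $p=k/(4n)$ and $\delta=1/4$.
Define
\[
\Inf_i(y)=\sum_{T\ni i,\ |T|\le d}\lambda^{|T|}W_T(y),
\qquad
\eta=\frac{\lambda\omega}{d\,4^d}.
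\]
By~\eqref{eq:budget}, $\sum_i\Inf_i(y)\le dc^{-d}$ for all $y\in[p,1]^n$.
Therefore
\begin{equation}
\label{eq:core}
\big|\{i:\Inf_i(y)\ge\eta\}\big|\le\frac{d^2(4/c)^d}{\lambda\omega}\le\frac k4.
\end{equation}
For small enough $c_0$, the last inequality follows from~\eqref{eq:size} and~\eqref{eq:condition}, since $d=O(\lambda r+\log(2/\gamma))$.

Let $Q$ be the box of all $y\in[p,1]^n$ with $y_i=1$ for $i\in\alpha$.
Map $y\in Q$ to the coordinatewise projection onto $Q$ of the vector with entries $y_i+\Inf_i(y)-\eta$.
This map is continuous, because each $\Inf_i$ is a polynomial in $y$.
By Brouwer's theorem, it has a fixed point $y$.
For $i\notin\alpha$, this point satisfies
\[
\Inf_i(y)>\eta\implies y_i=1,
\qquad
\Inf_i(y)<\eta\implies y_i=p.
\]
Draw $\beta\sim\mu_y$.
Then $\beta\supseteq\alpha$, and $\E|\beta\setminus\alpha|\le pn+k/4=k/2$ by~\eqref{eq:core}.
With probability at least $1/4$, the set $\beta$ is a $k$-completion of $\alpha$ and also satisfies the conclusion of Lemma~\ref{lem:sparse}.
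Fix such an outcome.

Every $i\notin\beta$ has $y_i<1$, and hence $\Inf_i(y)\le\eta$.
For any $S\subseteq[n]\setminus\beta$ with $|S|\le r$, we use $\lambda r\le d$ to obtain
\[
\sum_{\emptyset\ne T\subseteq S,\ T\text{ heavy}}\norm{D_Tg(\beta)}
\le\frac{2^d}{\omega}\sum_{i\in S}\Inf_i(y)
\le\frac{2^dr\eta}{\omega}\le2^{-d}\le\frac\gamma4.
\]
Combining this with Lemma~\ref{lem:sparse} and~\eqref{eq:expand} gives $\norm{g(\beta\cup S)-g(\beta)}\le\gamma$.
\end{proof}

\subsection{Finding the Heavy Interactions}
\label{app:certify}

\begin{proof}[Proof of Theorem~\ref{thm:certify}]
Let $y_i=1$ on $\alpha$ and $y_i=p$ elsewhere, so that $\beta\sim\mu_y$.
Put $I_U=\E_{\lambda y/\sigma}\norm{M_\sigma D_Uh}^2$.
We have
\[
\sum_U(\lambda c)^{|U|}I_U\le1,
\qquad
(\lambda c)^{|T\setminus U|}W_T\le I_U\quad\text{for }U\subseteq T.
\]
The first bound is Lemma~\ref{lem:parseval} with $F=h$, $s=\sigma$, and probabilities $\lambda y/\sigma$.
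For the second, take $F=M_\sigma D_Uh$, $s=\lambda/\sigma^2\le\sigma$, and probabilities $\sigma y$, and keep only the term $T\setminus U$.
Here $M_sD_{T\setminus U}F=\sigma^{|T\setminus U|}M_{\lambda/\sigma}D_Th$ by~\eqref{eq:expand}.

Let $\omega'=(\lambda c)^d\omega$.
Every subset $U$ of a heavy set has $I_U\ge\omega'$.
At most $K=3/((\lambda c)^d\omega')$ sets of size at most $d$ have $I_U\ge\omega'/3$.
Moreover, $I_U=\E\langle D_Uh(z),D_Uh(z')\rangle$, where $z,z'$ are independent $\sigma$-maskings of one sample from $\mu_{\lambda y/\sigma}$.
This inner product is at most $4^d$ in absolute value and costs at most $2^{d+1}$ queries.

Start with $\mathcal F=\{\emptyset\}$.
For each $U\in\mathcal F$ with $|U|<d$ and each $i\notin U$, estimate $I_{U\cup\{i\}}$ to within $\omega'/3$ from fresh samples.
Insert $U\cup\{i\}$ into $\mathcal F$ if the estimate is at least $2\omega'/3$, and abort if $|\mathcal F|>K+1$.
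At most $n(K+1)$ estimates are made.
By Hoeffding's inequality, all are accurate with probability at least $1-\delta$ if each uses $O(16^d\omega'^{-2}\log(nK/\delta))$ samples.
In that case the search does not abort, and $\mathcal F$ contains every heavy set.

Finally, estimate each $D_Tg(\beta)=\lambda^{|T|}M_\lambda D_Th(\beta)$, for $T\in\mathcal F$, by the mean $\hat a_T$ of $J$ samples.
The expected sum of the errors is at most $(K+1)2^d/\sqrt J$.
For $J\ge(2^{d+1}(K+1)/(\gamma\delta))^2$, this sum is at most $\gamma/2$ with probability at least $1-\delta$.
Output $\hat g(\beta\cup S)=\sum_{T\in\mathcal F,\,T\subseteq S}\hat a_T$ for $S\cap\beta=\emptyset$.
Lemma~\ref{lem:sparse} gives the accuracy, and~\eqref{eq:size} gives the query count.
\end{proof}

\section{Construction of a Classifier With No Stable Explanation}
\label{app:counter}

This appendix proves Theorem~\ref{thm:counter}.
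Write $\nu=\lambda n$, $a_+=\max(a,0)$, and $\clip(a)=\min(1,a_+)$.
We use two published results.

\begin{itemize}
\item \emph{Tournaments}~\cite{erdos}.
For each $s$, there is a tournament on $2^{O(s)}$ vertices in which any set of at most $s$ vertices is beaten in its entirety by some other vertex.
\item \emph{Talagrand's inequality}~\cite{talagrand}, in the form of~\cite[Chapter 4]{ledoux}.
Let $F$ be a function of independent random variables.
Suppose that for each outcome $Y$ there is a vector $a(Y)\ge0$ with $\norm{a(Y)}\le B$ such that $F(Y)-F(Y')\le\sum_ia_i(Y)\mathbf 1[Y_i\ne Y'_i]$ for all $Y'$.
Then $F$ deviates from a median by more than $t$ with probability at most $4e^{-t^2/(4B^2)}$.
\end{itemize}

\subsection{Definition of the Classifier}

\paragraph{Cells and records}
Let $L=\lceil C_1\log\nu\rceil$ for a large absolute constant $C_1$, and let $\ell=\lceil1/(100\lambda)\rceil$.
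Form $N=\lfloor n/(L\ell)\rfloor$ disjoint \emph{cells}, each made of $L$ \emph{blocks} of $\ell$ features, and ignore the leftover features.
For large $\nu$, we have $20\le N\le\nu$.
Put $H=\lfloor\log_5N\rfloor+1$.

An \emph{address} is a pair $v\in[N]\times[17N]$, consisting of a cell, denoted $\cell(v)$, and a \emph{tag}.
A \emph{key} is a vertex of the tournament above with $s=32(H+1)$.
A \emph{record} consists of a tag, a set of $16$ addresses called its \emph{children}, a key, and a class.
There are at most $\nu^{C_2}$ records, where $C_2$ does not depend on $C_1$.
Assign to each record $P$ a codeword $w_P\in\{-1,1\}^L$ such that $|\langle w_P,w_{P'}\rangle|\le L/100$ for $P\ne P'$.
Random codewords have this property with positive probability when $C_1$ is large.

\paragraph{Reading the input}
Given a set $z$ of visible features, let $Y_{u,j}$ indicate that $z$ meets block $j$ of cell $u$.
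Put $\bar\lambda=1-(1-\lambda)^\ell\ge1/200$, and define
\[
\zeta_{u,j}=2Y_{u,j}/\bar\lambda-1,
\qquad
s_u(P)=|\langle w_P,\zeta_u\rangle|/L.
\]
Cell $u$ \emph{holds} a record $P$ of largest score $s_u(P)$, with ties broken in a fixed order, at \emph{strength}
\[
\xi_u=\clip\big(10(s_u(P)-0.52)\big).
\]
We call any assignment of records and strengths in $[0,1]$ to the cells a \emph{state}.

\paragraph{Defects}
In a given state, an address $v$ is \emph{occupied} if the record in $\cell(v)$ carries the tag of $v$.
Then $v$ inherits the children, key, and class of that record, and we set $\xi(v)=\xi_{\cell(v)}$.
Otherwise $v$ is \emph{vacant} and $\xi(v)=0$.
A cell \emph{lists} the children of its record.
For $u\in[N]\cup\{*\}$, let $\kappa(v\mid u)$ be the largest strength of a cell other than $u$ that lists $v$, or zero if there is none.
For $0\le t\le H$, define the \emph{defect}
\begin{equation}
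\label{eq:defect}
\Phi_t(v\mid u)=\clip\bigg(3\big(1-\xi(v)\big)+3\kappa(v\mid u)+\Big(\frac18\sum_{v'\text{ child of }v}\Phi_{t-1}\big(v'\mid\cell(v)\big)-\frac12\Big)_+\bigg),
\end{equation}
where the last term is omitted if $t=0$ or $v$ is vacant.
Write $\Phi_t(v)=\Phi_t(v\mid*)$.
Informally, $\Phi_t(v)$ is small when $v$ is the unclaimed root of a mostly intact tree of height $t$.

\paragraph{The output}
A height $t$ is \emph{uncrowded} if at most $16$ addresses have $\Phi_t(v)\le1/8$.
An address is a \emph{candidate} if $\Phi_t(v)=0$ at some uncrowded height.
If the key of some candidate beats the keys of all other candidates, then $h(z)$ is the class of that candidate, which is necessarily unique.
Otherwise $h(z)$ is class $0$.
Records of strength zero affect neither the defects nor the output.

\subsection{Basic Properties}

The first property holds because a tree with small defect owns exponentially many cells.

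\begin{lemma}[Bounded Height]
\label{lem:height}
In every state, $\Phi_H(v)=1$ for every address $v$.
\end{lemma}
\begin{proof}
Suppose that $\Phi_t(v\mid u)<1$.
Then $\xi(v)>2/3$ and $\kappa(v\mid u)<1/3$.
If $t\ge1$, the sum in~\eqref{eq:defect} is less than $12$, so at least five of its terms are less than $1$.
Thus $\Phi_H(v)<1$ would give $5^H$ distinct paths $v=v_0,\dots,v_H$ of occupied addresses along which all defects are less than $1$.
On such a path, $\cell(v_j)$ is the only cell of strength at least $1/3$ that lists $v_{j+1}$.
Each cell has one occupied address, so the path is determined by $\cell(v_H)$.
This gives $5^H\le N$, a contradiction.
\end{proof}

For the rest of this appendix, fix $\alpha$ with $|\alpha|\le n/3$.
The next lemma shows that masking essentially perturbs only the strengths, and that one cell can be overwritten at will.

\begin{lemma}[Reading and Writing]
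\label{lem:write}
There is a cell $u^*$, and for each $u\ne u^*$ there are a fixed record $P_u$, a number $\bar\xi_u$, and a function $\tilde\xi_u\in[0,1]$ of the bits $Y_{u,1},\dots,Y_{u,L}$, such that:
\begin{enumerate}
\item[(i)] We always have $|\tilde\xi_u-\bar\xi_u|\le0.1$, and changing one bit changes $\tilde\xi_u$ by at most $20/(\bar\lambda L)$.
\item[(ii)] For each record $P$, there is a set $S$ of features of $u^*$ for which the following holds with probability at least $1-1/(2\nu)$ when $\alpha\cup S$ is masked.
Cell $u^*$ holds $P$ at strength $1$.
Each other cell $u$ has strength $\tilde\xi_u$, and holds $P_u$ unless this strength is zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider masking any fixed set.
The bits $Y_{u,j}$ are independent, and $\E\zeta_u\in[-1,1]^L$.
Put $\bar s_u(P)=|\langle w_P,\E\zeta_u\rangle|/L$, and let $P_u$ maximize it.
For $P\ne P'$,
\[
\bar s_u(P)+\bar s_u(P')\le\max_\pm\norm{w_P\pm w_{P'}}_1/L\le1.01,
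\]
so $\bar s_u(P)\le0.505$ for all $P\ne P_u$.
For large $C_1$, Hoeffding's inequality and a union bound show that, with probability at least $1-1/(2\nu)$,
\begin{equation}
\label{eq:scores}
|s_u(P)-\bar s_u(P)|\le0.01\qquad\text{for all }u\text{ and }P.
\end{equation}
On this event, only $P_u$ can be held by $u$ at positive strength.
Let $\bar\xi_u=\clip(10(\bar s_u(P_u)-0.52))$, and let $\tilde\xi_u$ be the projection of $\clip(10(s_u(P_u)-0.52))$ onto $[\bar\xi_u-0.1,\bar\xi_u+0.1]$.
Then (i) holds, and on the event~\eqref{eq:scores} the strength of $u$ is $\tilde\xi_u$.
These objects depend only on the part of the set inside cell $u$.

It remains to choose $u^*$ and $S$.
Since $N\ge20$, there is a cell $u^*$ in which $\alpha$ has density at most $(N+1)/(3N)\le0.35$.
If its block $j$ contains $k_j$ features of $\alpha$, then under the masking of $\alpha$,
\[
b_j:=\frac{\E Y_{u^*,j}}{\bar\lambda}\le\frac{k_j\lambda}{\ell\lambda(1-\lambda)^{\ell-1}}\le\frac{k_j}{0.99\,\ell}.
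\]
Hence $\sum_jb_j\le0.36L$.
Given $P$, choose $w\in\{w_P,-w_P\}$ with $\sum_{j:w_j=-1}b_j\le0.18L$.
Let $S$ be the union of the blocks of $u^*$ with $w_j=1$.
Under the masking of $\alpha\cup S$,
\[
\langle w,\E\zeta_{u^*}\rangle=L-2\sum_{j:w_j=-1}b_j\ge0.64L.
\]
On the event~\eqref{eq:scores} for $\alpha\cup S$, cell $u^*$ therefore holds $P$ at strength $1$.
\end{proof}

\subsection{Noise Does Not Accumulate}

Define the random \emph{reference state} by giving each $u\ne u^*$ the record $P_u$ at strength $\tilde\xi_u$ and leaving $u^*$ blank.
Thus $u^*$ lists nothing and all its addresses are vacant.
This state does not depend on $S$.
Denote its defects by $\Phi^0$, and let $e_t(v)$ be a median of $\Phi^0_t(v)$.

\begin{lemma}[Concentration of Defects]
\label{lem:concentration}
With probability at least $1-1/(2\nu)$, we have $|\Phi^0_t(v)-e_t(v)|\le1/16$ for all $v$ and all $t\le H$.
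\end{lemma}
\begin{proof}
Call a cell $u\ne u^*$ \emph{strong} if $\bar\xi_u>1/2$.
Call a pair $(v\mid u)$ \emph{open} if $v$ is occupied, its cell is strong, and no strong cell other than $u$ lists $v$.
These notions are deterministic.
If a pair is not open, then Lemma~\ref{lem:write}(i) gives $\xi(v)\le0.6$ or $\kappa(v\mid u)\ge0.4$ in every outcome, so its defect is identically $1$.

Fix $t$ and $v$ with $(v\mid*)$ open.
Let $V_0=\{v\}$, and let $V_{j+1}$ consist of the children $v''$ of addresses $v'\in V_j$ for which $(v''\mid\cell(v'))$ is open.
Then $|V_j|\le16^j$.
Each $v''\in V_{j+1}$ arises from only one $v'\in V_j$, because an address listed by two strong cells belongs to no open pair.

Take two outcomes $Y,Y'$, and put $\epsilon_u=|\tilde\xi_u(Y)-\tilde\xi_u(Y')|$.
For $v'\in V_j$, let $u_j(v')$ be a cell that attains, at $Y$, the maximum in the corresponding $\kappa$ term.
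From $Y$ to $Y'$, this term decreases by at most $\epsilon_{u_j(v')}$.
If no such cell exists, we omit its contribution below.
The maps $\clip$ and $(\cdot)_+$ are nondecreasing and $1$-Lipschitz, so unfolding~\eqref{eq:defect} gives
\[
\Phi^0_t(v)(Y)-\Phi^0_t(v)(Y')\le3\sum_{j=0}^t8^{-j}\sum_{v'\in V_j}\big(\epsilon_{\cell(v')}+\epsilon_{u_j(v')}\big).
\]
For fixed $j$, the inner sum has at most $2\cdot16^j$ terms.
Each cell occurs in it at most $17$ times: once as $\cell(v')$ and once for each address it lists.
The vector of these multiplicities has norm at most $\sqrt{34\cdot16^j}\le6\cdot4^j$.
The right side is therefore $\sum_ua_u(Y)\epsilon_u$ for a nonnegative vector with
\[
\norm{a(Y)}\le18\sum_{j\ge0}2^{-j}=36.
\]
By Lemma~\ref{lem:write}(i), $\epsilon_u\le\frac{20}{\bar\lambda L}\sum_j\mathbf 1[Y_{u,j}\ne Y'_{u,j}]$.
Talagrand's inequality applies with $B=720/(\bar\lambda\sqrt L)$, and bounds the probability of a deviation exceeding $1/16$ by $4e^{-\Omega(L)}$.
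For large $C_1$, a union bound over the at most $N(H+1)$ choices of an occupied address and a height finishes the proof.
\end{proof}

\subsection{The Attack}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Fix the target class $b$.
We first choose a record using only deterministic quantities.
Let
\[
G_t=\{v:e_t(v)\le3/16\},
\qquad
A_t=\{v:e_t(v)\le1/16\},
\qquad
A=\bigcup_{t\le H:\ |A_t|\le32}A_t.
\]
All these addresses are occupied in the reference state, and $|A|\le32(H+1)$.
Let $t^*$ be the least height with $|G_{t^*}|<16$.
Lemma~\ref{lem:height} gives $G_H=\emptyset$, so $t^*\le H$.

The records $P_u$ list at most $16(N-1)$ addresses, so at least $17$ addresses of cell $u^*$ are unlisted.
Let $v^*$ be one of them.
If $t^*\ge1$, let $\mathcal C$ consist of $16$ members of $G_{t^*-1}$.
If $t^*=0$, let $\mathcal C$ consist of $16$ other unlisted addresses of $u^*$.
Let $P$ be the record with the tag of $v^*$, children $\mathcal C$, class $b$, and a key that beats the keys of all addresses in $A$.
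Take $S$ from Lemma~\ref{lem:write}(ii), so that $|S|\le L\ell=O(\log\nu/\lambda)$.

With probability at least $1-1/\nu$, the events of Lemmas~\ref{lem:write}(ii) and~\ref{lem:concentration} both occur.
We show that the output is then $b$.
Since records of strength zero are irrelevant, we may take the state to be the reference state with $P$ placed in $u^*$ at strength $1$.
Write $\Phi$ for its defects.

\emph{Step 1: The new record affects only itself and its children.}
In the reference state, a member of $\mathcal C$ is listed only by cells of strength at most $1/12$.
This is immediate when $t^*=0$, and otherwise follows from $\Phi^0_{t^*-1}(v)\le1/4$ for $v\in\mathcal C$.
We claim that, for all $t$ and $u$,
\begin{equation}
\label{eq:unchanged}
\Phi_t(v\mid u)=\Phi^0_t(v\mid u)\quad\text{if }v\notin\mathcal C\cup\{v^*\},
\qquad
\Phi_t(v\mid u^*)=\Phi^0_t(v)\quad\text{if }v\in\mathcal C.
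\end{equation}
In both cases, the first two terms of~\eqref{eq:defect} agree on the two sides.
If $\xi(v)\le2/3$, both defects are $1$.
Otherwise, the children of $v$ lie outside $\mathcal C\cup\{v^*\}$, and the last terms agree by induction on $t$.
Note also that $\Phi_t(v)=1$ for $v\in\mathcal C$, since $u^*$ lists $v$ at strength $1$.

\emph{Step 2: The address $v^*$ is a candidate.}
It has strength $1$ and no cell lists it.
If $t^*\ge1$, then by~\eqref{eq:unchanged} the defects of its children at height $t^*-1$ sum to at most $16\cdot\frac14=4$.
Hence $\Phi_{t^*}(v^*)=0$.
Any other address with $\Phi_{t^*}(v)\le1/8$ has $\Phi^0_{t^*}(v)\le1/8$, and so lies in $G_{t^*}$.
There are at most $15$ of these, so $t^*$ is uncrowded.

\emph{Step 3: It beats every other candidate.}
Suppose that $v\ne v^*$ has $\Phi_t(v)=0$ at an uncrowded height $t$.
Then $\Phi^0_t(v)=0$, so $v\in A_t$.
Every member of $A_t\setminus\mathcal C$ has $\Phi_t\le1/8$.
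Since $t$ is uncrowded, $|A_t|\le16+|\mathcal C|=32$.
Thus $v\in A$, and the key of $v^*$ beats the key of $v$.
The classifier outputs $b$.
\end{proof}

\section{Analysis of Soft Stability}
\label{app:soft}

\begin{proof}[Proof of Proposition~\ref{prop:soft}]
If $n-|\alpha|\le k$, take $\beta=[n]$.
Otherwise, order the features outside $\alpha$ uniformly at random, and let $\beta_j$ be $\alpha$ together with the first $j$ of them.
The terms with $|T|=1$ in Lemma~\ref{lem:parseval} give the bagging inequality of~\cite{bagging,resampling} in the form
\[
\sum_{i\in\beta}\norm{D_ig(\beta)}^2\le\frac{\lambda}{1-\lambda}\qquad\text{for every }\beta.
\]
Given $\beta_j$, the last feature added is uniform on $\beta_j\setminus\alpha$.
Hence $\E\norm{g(\beta_j)-g(\beta_{j-1})}^2\le\lambda/((1-\lambda)j)$.
A uniform member of $\Delta_r(\beta_k)$ can be generated as $\beta_{k+s}$, for a random $s\le r$ independent of the ordering.
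The triangle inequality in $L^2$ gives
\[
\E\norm{g(\beta_{k+s})-g(\beta_k)}^2\le\frac{\lambda r^2}{(1-\lambda)k}.
\]
Markov's inequality gives the claimed bound for $\E\,\tau_{r,\gamma}(\beta_k)$, and hence for some outcome of $\beta_k$.

For the converse, put $\vartheta=(\lambda n)^{-1/2}$ and $\psi=1-\lambda+\lambda e^{\mathrm i\vartheta}$, and define
\[
h(z)_j=\tfrac13\big(1+\cos(\vartheta|z|-2\pi j/3)\big),\qquad j=0,1,2.
\]
Then $g(\beta)_j=\frac13\big(1+\operatorname{Re}(\psi^{|\beta|}e^{-2\pi\mathrm ij/3})\big)$, and so
\[
\norm{g(\beta')-g(\beta)}=\big|\psi^{|\beta'|}-\psi^{|\beta|}\big|\big/\sqrt6.
\]
Since $|\psi|^2\ge1-\lambda\vartheta^2=1-1/n$, both powers have modulus at least $1/2$.
Also $\arg\psi=\Theta(\lambda\vartheta)$, so $r=\lfloor\pi/\arg\psi\rfloor$ is $O(\sqrt{n/\lambda})$.
For large $\lambda n$, adding exactly $r$ features rotates $\psi^{|\beta|}$ by an angle in $[2\pi/3,\pi]$.
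The scores then move by at least $(\sqrt3/2)/\sqrt6>1/3$.
If $|\beta|\le n/3$, comparing consecutive binomial coefficients shows that the fraction of $\Delta_r(\beta)$ with fewer than $r$ additions is at most $r/(2n/3-r)=O((\lambda n)^{-1/2})$.
This is at most $1/2$ for large $\lambda n$.
\end{proof}

\end{document}
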